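# No Rounding Scheme Preserves Acceleration: The Complexity of Smooth Convex Minimization With Finite-Precision Queries

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to absolute constants, the complexity of high-dimensional smooth convex minimization when the objective can be evaluated only on the grid $\delta\mathbb Z^d$. Gradients, function values, internal arithmetic, and the output are all exact. Let $\sigma=\delta\sqrt d$, and let $R$ bound the initial distance to the minimizer. For strongly convex functions with condition number $\kappa$, locating the minimizer to within $\epsilon$ takes $\Theta(\sqrt\kappa\ln(R/\epsilon)+(\kappa\sigma/\epsilon)^2)$ queries, and is impossible for $\epsilon$ below order $\sqrt\kappa\,\sigma$. For convex functions with $L$-Lipschitz gradient, reaching an objective gap $\epsilon\ge L\sigma^2$ takes $\Theta(\sqrt{LR^2/\epsilon}+(L\sigma R/\epsilon)^2)$ queries. In both cases the second term is the complexity of a nonsmooth problem. We prove it for all randomized methods, so stochastic rounding, dithering, and error feedback cannot remove it. As a consequence, reaching a given objective gap at the accelerated rate requires asymptotically 50% more bits than reaching it at all. The lower bounds rest on an aliasing construction and extend to floating-point queries.**

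***Index Terms*—Optimization algorithms, oracle complexity, quantization.**

## I. Introduction

We study first-order methods for the problem

$$\underset{x\in\mathbb R^d}{\text{minimize}}\; f(x) \tag{1}$$

in which $f$ is convex, $\nabla f$ is $L$-Lipschitz, and a minimizer $x_\star$ lies within distance $R$ of the origin. When $f$ is also $m$-strongly convex, we write $\kappa=L/m$.

If the gradient can be evaluated anywhere, the complexity of (1) in high dimension is known. Nesterov's method reduces the objective gap to $\mathcal O(LR^2/N^2)$ in $N$ steps [1]. In the strongly convex case, the triple momentum (TM) method of Van Scoy, Freeman, and Lynch [2] converges with rate $1-1/\sqrt\kappa$. Neither rate can be improved [3], [4].

The TM method keeps three sequences apart: its internal state, the points at which it asks for a gradient, and its output. In applications, the second sequence often has the least precision. Mixed-precision training stores accurate weights but computes gradients at a rounded copy [5], and a physical plant can be probed only at the settings its actuators resolve. We therefore ask how fast a method can be when its query points, and nothing else, must lie on a grid:

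$$y_k\in\delta\mathbb Z^d. \tag{2}$$

The natural length scale is the diameter $\sigma=\delta\sqrt d$ of a grid cell.

The closest earlier work is that of Devolder, Glineur, and Nesterov [6]. A gradient taken at a point shifted by $\mathcal O(\sigma)$ is an inexact oracle in their sense, with inaccuracy $\mathcal O(L\sigma^2)$. This error accumulates in their bound for the accelerated method, and their intermediate methods trade speed against accumulation [7]. They also show that accumulation is unavoidable for their class of oracles, because that class contains the subgradient oracles of nonsmooth functions. This argument does not apply to exact gradients of a smooth function. Other trade-offs between speed and robustness concern particular families of methods [8], [9] or corrupted gradients [10]; see [11] for a survey.

Under (2), no information is corrupted. The method chooses its rounding errors and knows them exactly. It can make them unbiased [12] or feed them back so that they cancel. On quadratics it can eliminate their effect altogether (Remark 1). One might therefore expect a good rounding scheme to restore acceleration.

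We prove that no scheme does. On the grid, smooth minimization is as hard as nonsmooth minimization with Lipschitz constant of order $L\sigma$. Rounding to the nearest grid point, with suitably reduced momentum, is optimal up to constants.

The proof starts from the nonsmooth hard function of Nemirovski and Yudin [13]. It uses local smoothing as in [14], and the random rotations and robust chains of [15], [16]. The fact that a random subspace stays away from the integer lattice is familiar from random matrix theory [17]. The new step turns this fact into *aliasing*: the component of a grid point in the subspace can be read off from its orthogonal component. A convex function can then apply a nonconvex switching rule at every point the method is allowed to query.

Section II states the results. Section III proves the lower bounds, Section IV gives the matching methods, and Section V concludes. The Appendix analyzes the TM method under rounding.

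*Notation:* The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. A nearest point of $\delta\mathbb Z^d$ to $y$ is written $[y]$, so $\|[y]-y\|\le\sigma/2$. The distance to the empty set is $+\infty$.

## II. Main Result

*Definition 1 (Function Class):* For $0\le m<L$, the class $\mathcal S_{m,L}$ consists of the differentiable functions $f:\mathbb R^d\to\mathbb R$ such that $f-\frac m2\|\cdot\|^2$ is convex and $\nabla f$ is $L$-Lipschitz.

*Definition 2 (Grid Method):* A *grid method with $N$ queries* chooses points $y_1,\dots,y_N\in\delta\mathbb Z^d$ in turn and receives $f(y_k)$ and $\nabla f(y_k)$ after each choice. It then outputs a point $\hat x\in\mathbb R^d$. Each query and the output may be any measurable function of the earlier answers and a random seed. The method knows $m$, $L$, $R$, $N$, and $\delta$.

Memory and computation are unlimited, and $\hat x$ need not lie on the grid. Our main theorem, proved in Section III, applies to every such method.

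*Theorem 1 (Lower Bounds):* There are absolute constants $c\in(0,1/4]$ and $C>0$ such that the following hold for every $N\ge1$ and every grid method with $N$ queries.

(a) Let $\kappa\ge3$, $R>0$, and $d\ge C(\kappa\ln\kappa)^2$. There is an $f\in\mathcal S_{m,L}$ with $\|x_\star\|\le R$ for which, with probability at least $1/2$,

$$\|\hat x-x_\star\|\ge c\,\min\Big\{R,\ \frac{\kappa\sigma}{\sqrt N}+\sqrt\kappa\,\sigma\Big\}. \tag{3}$$

(b) Let $R\ge2\sigma$ and $d\ge C\big(\frac R\sigma\ln\frac R\sigma\big)^2$. There is an $f\in\mathcal S_{0,L}$ with $\|x_\star\|\le R$ for which, with probability at least $1/2$,

$$f(\hat x)-f(x_\star)\ge c\,\Big(\frac{L\sigma R}{\sqrt N}+L\sigma^2\Big). \tag{4}$$

The next theorem shows that these bounds are attained. It follows the approach of [7], and we prove it in Section IV.

*Theorem 2 (Upper Bounds):* Suppose $\|x_\star\|\le R$.

(a) If $\sqrt{6\kappa}\,\sigma\le\epsilon<R$, a deterministic grid method guarantees $\|\hat x-x_\star\|\le\epsilon$ on $\mathcal S_{m,L}$ using at most

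$$11\sqrt\kappa\,\lceil\log_2(R/\epsilon)\rceil+1536\,(\kappa\sigma/\epsilon)^2$$

queries.

(b) For each $N\ge1$, a deterministic grid method with $N$ queries guarantees on $\mathcal S_{0,L}$ that

$$f(\hat x)-f(x_\star)\le\frac{4LR^2}{N^2}+\frac{\sqrt2\,L\sigma R}{\sqrt N}+\frac{L\sigma^2}{4}. \tag{5}$$

For $d\ge2N+1$, every deterministic method with unrestricted queries has worst-case distance $\Omega(R(1-1/\sqrt\kappa)^N)$ on $\mathcal S_{m,L}$ [3] and worst-case objective gap $\Omega(LR^2/N^2)$ on $\mathcal S_{0,L}$ [4]. Combining these facts with Theorems 1 and 2 gives Table I.

**TABLE I.** Queries needed by the best deterministic method in sufficiently high dimension, up to absolute constants. The lower bounds involving $\sigma$ also hold for randomized methods.

| | Distance $\epsilon$ on $\mathcal S_{m,L}$, $\kappa\ge3$ | Objective gap $\epsilon$ on $\mathcal S_{0,L}$, $R\ge2\sigma$ |
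|---|---|---|
| Unrestricted queries | $\sqrt\kappa\ln(R/\epsilon)$ | $\sqrt{LR^2/\epsilon}$ |
| Grid queries | $\sqrt\kappa\ln(R/\epsilon)+(\kappa\sigma/\epsilon)^2$ | $\sqrt{LR^2/\epsilon}+(L\sigma R/\epsilon)^2$ |
| Range of validity | $\sqrt{6\kappa}\,\sigma\le\epsilon<cR$ | $L\sigma^2\le\epsilon\le cLR^2$ |
| Unattainable on the grid | $\epsilon<c\min\{R,\sqrt\kappa\,\sigma\}$ | $\epsilon<cL\sigma^2$ |

A vector of norm $R$ has root-mean-square coordinate $R/\sqrt d$. The quantity $b=\log_2(R/\sigma)$ is therefore the number of bits with which the grid resolves such a coordinate.

*Corollary 1 (Bits Needed for Acceleration):* Let $\theta=\log_2(LR^2/\epsilon)\ge0$, and let $R$ and $d$ be as in Theorem 1(b). The least $b$ that allows objective gap $\epsilon$ on $\mathcal S_{0,L}$ with probability greater than $1/2$ is

- $\frac12\theta+\mathcal O(1)$ with an unlimited number of queries;
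- $\frac34\theta+\mathcal O(1)$ with $\lceil4\sqrt{LR^2/\epsilon}\,\rceil$ queries, or any fixed larger multiple of this number.

*Proof:* By (4) and (5), the first task requires $L\sigma^2=\mathcal O(\epsilon)$, and this condition with a small enough constant suffices. The same is true of the second task and the condition $L\sigma R/\sqrt N=\mathcal O(\epsilon)$ with $N=\Theta(2^{\theta/2})$. The two conditions read $2^{-2b}=\mathcal O(2^{-\theta})$ and $2^{-b-\theta/4}=\mathcal O(2^{-\theta})$. ∎

*Corollary 2 (Rate Versus Residual Error):* Let $\kappa$ and $d$ be as in Theorem 1(a), and let $A,T\ge1$. Suppose that for every $R$ and $N$, some grid method guarantees

$$\|\hat x-x_\star\|\le ARe^{-N/T}+G\sigma$$

on $\mathcal S_{m,L}$ whenever $\|x_\star\|\le R$. Then $G\ge\frac c2\,\kappa\,\lceil T\ln(2A/c)\rceil^{-1/2}$.

*Proof:* Take $N=\lceil T\ln(2A/c)\rceil$ and $R=\kappa\sigma/\sqrt N$. Then (3) gives $cR\le cR/2+G\sigma$. ∎

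An accelerated guarantee, with $T=\mathcal O(\sqrt\kappa)$ and $A$ polynomial in $\kappa$, thus has a residual of at least order $\kappa^{3/4}\sigma/\sqrt{\ln\kappa}$. The Appendix shows that a slightly detuned TM method has residual $\mathcal O(\kappa^{3/4}\sigma)$.

*Remark 1:* Quadratics cannot give these bounds. If $f$ is quadratic, then $\nabla f(0)+t^{-1}(\nabla f([ty])-\nabla f(0))$ is within $L\sigma/(2t)$ of $\nabla f(y)$. By taking $t$ large, a grid method can obtain the gradient at any point to any accuracy.

*Remark 2:* We have not optimized $c$ and $C$, and the values produced by the proof are far from practical. The grid is also fixed in advance. Schemes that recenter and rescale the number format during the run [18] are outside the model.

## III. Analysis

We first describe the idea. The nonsmooth function $\gamma\max_j\langle e_j,y\rangle$ is hard because an oracle can break ties so as to reveal one direction $e_j$ per query. Smoothing averages the tied pieces and destroys this property. The usual remedy lowers piece $j$ by about $j\gamma^2/L$. These offsets add up, which limits the lower bound to $LR^2/N^2$.

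We instead lower all pieces after the first by the *same* amount, and restore piece $j$ when the query has descended along $e_{j-1}$. This rule is not convex. On the grid, however, it can be expressed through the component of the query orthogonal to a subspace containing all the $e_j$. A quadratic in that component then restores convexity without making the problem easier.

### A. A Subspace That Avoids the Grid

*Lemma 1:* Let $\Lambda\ge\sigma$, $n\ge1$, and $d\ge16\,n\ln(801\Lambda/\sigma)$. There is an $n$-dimensional subspace $W\subset\mathbb R^d$ such that

$$\operatorname{dist}(w,\delta\mathbb Z^d)\ge\sigma/40\quad\text{for all }w\in W\text{ with }\sigma\le\|w\|\le2\Lambda. \tag{6}$$

*Proof:* Let $\Gamma\in\mathbb R^{d\times n}$ have independent $\mathcal N(0,1/d)$ entries. Its singular values all lie within $\sqrt{n/d}+t$ of $1$ with probability at least $1-2e^{-dt^2/2}$ [19, Th. II.13]. Since $d\ge16n$, they lie in $[1/2,3/2]$ with probability at least $1-2e^{-d/32}$.

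Fix $x\in\mathbb R^n$ with $\|x\|\ge\sigma/2$. The coordinates of $\Gamma x/\delta$ are independent normal variables with standard deviation at least $1/2$. The sum of a unimodal density over a translate of $\mathbb Z$ is at most one plus its maximum. Hence each coordinate has density less than $2$ modulo one, and it lies within $1/16$ of an integer with probability at most $1/4$.

By Hoeffding's inequality, this happens for more than half of the coordinates with probability at most $e^{-d/8}$. Otherwise,

$$\operatorname{dist}(\Gamma x,\delta\mathbb Z^d)\ge\frac{\delta}{16}\sqrt{d/2}\ge\frac{\sigma}{23}. \tag{7}$$

The shell $\{x:\sigma/2\le\|x\|\le4\Lambda\}$ contains a $(\sigma/100)$-net of itself with at most $(801\Lambda/\sigma)^n\le e^{d/16}$ points. We have $d>100$, so $2e^{-d/32}+e^{-d/16}<1$. Some $\Gamma$ therefore satisfies the singular value bounds and satisfies (7) at every net point.

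Let $W$ be the range of this $\Gamma$. If $w=\Gamma x$ and $\sigma\le\|w\|\le2\Lambda$, then $x$ lies in the shell. Thus $\operatorname{dist}(w,\delta\mathbb Z^d)\ge\sigma/23-3\sigma/200\ge\sigma/40$. ∎

Let $P$ be the orthogonal projection onto $W$, and let $Q=I-P$. Define

$$s=\frac{\sigma}{80},\qquad X=\{y:\ \|y\|\le\Lambda,\ \operatorname{dist}(y,\delta\mathbb Z^d)\le s/2\}.$$

For $y,y'\in X$, the vector $P(y-y')$ has norm at most $2\Lambda$ and lies within $s+\|Q(y-y')\|$ of the grid. Hence (6) gives the aliasing property

$$y,y'\in X,\quad\|P(y-y')\|\ge\sigma\quad\Longrightarrow\quad\|Qy-Qy'\|\ge s. \tag{8}$$

### B. The Hard Function

Fix $N\ge1$, put $K=2N$, and let $D$ satisfy

$$D\ge384\sqrt K\,\sigma. \tag{9}$$

The remaining parameters are

$$\Lambda=6D,\qquad\ell=\frac L{260},\qquad\gamma=\frac{\ell s^2}{12\sigma},\qquad m=\frac{\gamma}{D\sqrt K}. \tag{10}$$

Then $\gamma=c_1L\sigma$ for an absolute constant $c_1\in(0,1)$. We also have $\gamma\le\ell s$ and $m\le L/2$.

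Put $\tau=D/\sigma$ and $n=\lceil576\,\tau^2\ln\tau\rceil$. There is an absolute constant $C_1$ such that Lemma 1 applies whenever

$$d\ge C_1(\tau\ln\tau)^2. \tag{11}$$

Assume (11) and fix the resulting subspace $W$. The method may know $W$.

Given orthonormal vectors $e_1,\dots,e_K\in W$, set $h_1=0$, and for $2\le j\le K$ set

$$Z_j=\{Qy':\ y'\in X,\ \langle e_{j-1},y'\rangle\le-2\sigma\},\qquad h_j(y)=\min\{s,\operatorname{dist}(Qy,Z_j)\}^2.$$

The pieces of our function are

$$\psi_0(y)=2\gamma\|y\|-3\gamma D,\qquad\psi_j(y)=\gamma\langle e_j,y\rangle-\frac\ell2h_j(y)\quad(1\le j\le K).$$

The role of $\psi_0$ is to make distant queries uninformative. For $1\le k\le K$, define $\Psi_k=\max_{0\le j\le k}\psi_j$ and

$$f_k(y)=\min_{z\in\mathbb R^d}\big\{\Psi_k(z)+64\ell\|z-y\|^2\big\}+\ell\|Qy\|^2+\frac m2\|y\|^2. \tag{12}$$

The hard function is $f=f_K$. Of the vectors $e_j$, the truncation $f_k$ depends only on $e_1,\dots,e_k$.

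Each $h_j$ is $2s$-Lipschitz, so each $\psi_j$ and each $\Psi_k$ is $2\ell s$-Lipschitz. The minimum in (12) is therefore attained. Comparison with $z=y$ shows that every minimizer satisfies

$$\|z-y\|\le s/32. \tag{13}$$

*Lemma 2 (Regularity):* Each $f_k$ belongs to $\mathcal S_{m,L}$.

*Proof:* For $j\ge2$,

$$\|Qy\|^2-h_j(y)=\max\Big\{\|Qy\|^2-s^2,\ \sup_{v\in Z_j}\big(2\langle v,Qy\rangle-\|v\|^2\big)\Big\},$$

which is convex in $y$. Since $\psi_0$ and $\psi_1$ are convex, it follows that $\Psi_k+\frac\ell2\|Q\cdot\|^2$ is convex.

Next, $\|Qz\|^2\le2\|Qy\|^2+2\|z-y\|^2$. The quadratic form

$$64\ell\|z-y\|^2+\ell\|Qy\|^2-\frac\ell2\|Qz\|^2$$

is thus nonnegative, and hence jointly convex in $(y,z)$. Adding $\Psi_k(z)+\frac\ell2\|Qz\|^2$ and minimizing over $z$ shows that $f_k-\frac m2\|\cdot\|^2$ is convex.

Finally, the minimum in (12) is $64\ell\|y\|^2$ plus an infimum of affine functions of $y$. Since $130\ell+m\le L$, the function $\frac L2\|\cdot\|^2-f_k$ is convex. A convex function with this property is differentiable and has an $L$-Lipschitz gradient [20, Th. 18.15]. ∎

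*Lemma 3 (Minimizer):* Let $\bar x=-\frac D{\sqrt K}\sum_{j=1}^Ke_j$. The minimizer of $f$ satisfies $\|x_\star-\bar x\|\le D/4$.

*Proof:* Let $F(y)=\gamma\max_{1\le j\le K}\langle e_j,y\rangle+\frac m2\|y\|^2$. This function is $m$-strongly convex. It is minimized at $\bar x$, because $\frac\gamma K\sum_je_j+m\bar x=0$ is a subgradient there.

By the Lipschitz bound, the minimum in (12) for $k=K$ lies between $\Psi_K(y)-\ell s^2/64$ and $\Psi_K(y)$. As $h_j\le s^2$, we obtain $f\ge F-\ell s^2$ everywhere.

At $\bar x$ we have $Q\bar x=0$, $\psi_0(\bar x)=-\gamma D$, and $\psi_j(\bar x)\le-\gamma D/\sqrt K$ for $j\ge1$. Hence $f(\bar x)\le F(\bar x)$, and

$$\frac m2\|x_\star-\bar x\|^2\le F(x_\star)-F(\bar x)\le f(x_\star)+\ell s^2-f(\bar x)\le\ell s^2.$$

By (9) and (10), $2\ell s^2/m=24\sigma D\sqrt K\le D^2/16$. ∎

The next lemma is where the grid enters. It says that a query reveals at most one new direction.

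*Lemma 4 (Chain Property):* Let $1\le k\le K$. Suppose that either

1. $\|y\|>\Lambda$, or
2. $y\in X$ and $|\langle e_j,y\rangle|\le\sigma$ for all $j\ge k$.

Then $f=f_k$ in a neighborhood of $y$.

*Proof:* We claim that some $i\in\{0,\dots,k\}$ satisfies

$$\psi_i(y)-\psi_j(y)\ge\ell s^2/4\quad\text{for all }j>k. \tag{14}$$

Note that $\ell s^2/4=3\gamma\sigma$. In case 1, take $i=0$. Then $\psi_0(y)-\psi_j(y)\ge\gamma\|y\|-3\gamma D\ge3\gamma D\ge3\gamma\sigma$.

In case 2, let $i\ge1$ be the first index with $\langle e_i,y\rangle>-2\sigma$. We have $i\le k$ because $\langle e_k,y\rangle\ge-\sigma$. If $i\ge2$, then $\langle e_{i-1},y\rangle\le-2\sigma$, so $Qy\in Z_i$. Thus $h_i(y)=0$ in all cases, and $\psi_i(y)>-2\gamma\sigma$.

Now let $j>k$. Every $y'$ in the definition of $Z_j$ satisfies $\langle e_{j-1},y-y'\rangle\ge\sigma$. Since $e_{j-1}\in W$, property (8) gives $\|Qy-Qy'\|\ge s$. Hence $h_j(y)=s^2$ and $\psi_j(y)\le\gamma\sigma-\ell s^2/2$. This proves (14).

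The difference $\psi_i-\psi_j$ is $4\ell s$-Lipschitz. By (14), $\Psi_K=\Psi_k$ on the ball of radius $s/16$ about $y$. By (13), $f_K=f_k$ on the ball of radius $s/32$ about $y$. ∎

*Proposition 1:* Assume (9)–(11). For every grid method with $N$ queries, there is an $f\in\mathcal S_{m,L}$ with $\|x_\star\|\le5D/4$ such that $\|\hat x-x_\star\|\ge2D/5$ with probability at least $1/2$.

*Proof:* Draw $(e_1,\dots,e_K)$ uniformly from the orthonormal $K$-tuples in $W$, independently of the seed. Consider an auxiliary run in which the $k$th query is answered using $f_k$ instead of $f$. Call its queries $\tilde y_1,\dots,\tilde y_N$ and its output $\tilde y_{N+1}$. These are measurable, since compactness of $X$ makes $h_j(y)$ lower semicontinuous in $e_{j-1}$.

The point $\tilde y_k$ is determined by the seed and $e_1,\dots,e_{k-1}$. Given these, each $e_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension $n'=n-k+1\ge n/2$. Such a vector satisfies

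$$\Pr(|\langle e_j,a\rangle|>t)\le2e^{-n't^2/2}$$

for every fixed $a$ with $\|a\|\le1$ [21, Lemma 2.2].

Let $E$ be the event that, for every $k\le N+1$, either $\|\tilde y_k\|>\Lambda$ or $|\langle e_j,\tilde y_k\rangle|\le\sigma$ for all $j\ge k$. A union bound and (9) give

$$1-\Pr(E)\le2K^2\exp\Big(-\frac{n\sigma^2}{4\Lambda^2}\Big)\le\frac{2K^2}{\tau^4}\le\frac12.$$

Every grid point of norm at most $\Lambda$ lies in $X$. On $E$, Lemma 4 therefore shows that each answer in the auxiliary run is also the correct answer for $f$. By induction, the run on $f$ coincides with the auxiliary run, and $\hat x=\tilde y_{N+1}$.

If $\|\hat x\|>\Lambda$, then $\|\hat x-\bar x\|\ge5D$. Otherwise, on $E$, the $N$ directions $e_{N+1},\dots,e_K$ give

$$\|\hat x-\bar x\|\ge\sqrt N\Big(\frac D{\sqrt K}-\sigma\Big)\ge\frac{383}{384}\cdot\frac D{\sqrt2}\ge0.7D.$$

Lemma 3 now yields $\|\hat x-x_\star\|\ge2D/5$ on $E$, as well as $\|x_\star\|\le5D/4$. By averaging, some fixed choice of $e_1,\dots,e_K$ makes $E$ hold with probability at least $1/2$ over the seed. The corresponding $f$ lies in $\mathcal S_{m,L}$ by Lemma 2. ∎

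### C. The Accuracy Floor

The terms in Theorem 1 that do not decay with $N$ come from two functions that cannot be distinguished on the grid.

*Proposition 2:* Let $d\ge2$, and let $m>0$ be arbitrary subject to $\kappa\ge3$. For every grid method, there is an $f\in\mathcal S_{m,L}$ with $\|x_\star\|\le\sqrt\kappa\,\sigma/2$ such that $\|\hat x-x_\star\|\ge\sqrt\kappa\,\sigma/120$ with probability at least $1/2$.

*Proof:* Let $B(u)=u_1\max\{0,1-\|u\|^2\}^2$, and let $a$ be the first coordinate vector. The function $B$ is continuously differentiable, and it vanishes together with its gradient for $\|u\|\ge1$. For $\|u\|<1$,

$$\nabla^2B(u)=-4(1-\|u\|^2)(au^T+ua^T+u_1I)+8u_1uu^T.$$

This matrix has norm at most $12\|u\|-4\|u\|^3\le8$, so $\nabla B$ is $8$-Lipschitz.

Set $H=\operatorname{diag}(2m,\frac{2L}3,\dots,\frac{2L}3)$, $p=(0,\frac\delta2,\dots,\frac\delta2)$, and $r=\sigma\sqrt{L/12}$. Define

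$$f_\pm(y)=r^2\Big(\frac12\|u\|^2\pm\frac1{16}B(u)\Big),\qquad u=\frac{H^{1/2}(y-p)}r.$$

The Hessians lie between $H/2$ and $3H/2$ almost everywhere, so $f_\pm\in\mathcal S_{m,L}$.

No coordinate of a grid point lies in $(0,\delta)$. At every grid point, therefore, $r^2\|u\|^2\ge\frac{2L}3(d-1)\frac{\delta^2}4\ge r^2$. The two functions give identical answers, so $\hat x$ has the same distribution for both.

By symmetry, the minimizers are at $u=\mp ta$ for some $t$. The expression in parentheses has gradient $\pm a/16$ at $u=0$ and curvature in $[1/2,3/2]$, so $t\in[1/24,1/8]$. In the original coordinates, the minimizers are $p\mp t\sigma\sqrt{\kappa/24}\,a$.

Both have norm at most $\sqrt\kappa\,\sigma/2$, and they are at least $\sqrt\kappa\,\sigma/60$ apart. Every output is thus at distance at least $\sqrt\kappa\,\sigma/120$ from one of them. For one of the two signs, this has probability at least $1/2$. ∎

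### D. Proof of Theorem 1

For each positive integer $j$, a grid method with spacing $\delta$ is also a grid method with spacing $\delta/j$. We may therefore apply either proposition with $\sigma/j$ in place of $\sigma$.

(a) Apply Proposition 2 with the least $j$ such that $\sqrt\kappa\,\sigma/(2j)\le R$. This gives an error of at least $\frac1{120}\min\{R,\sqrt\kappa\,\sigma\}$. If $N>c_1\kappa/768$, then $\kappa\sigma/\sqrt N=\mathcal O(\sqrt\kappa\,\sigma)$, and (3) follows.

If $N\le c_1\kappa/768$, put $D=c_1\kappa\sigma/\sqrt{2N}$. Then (9) holds, and the value of $m$ in (10) is the prescribed one. Condition (11) holds for $C\ge C_1$ because $\tau\le\kappa$. All three facts persist when $D$ and $\sigma$ are divided by the same $j$.

Apply Proposition 1 with the least $j$ such that $5D/(4j)\le R$. This gives an error of at least $\frac25\min\{D,2R/5\}$. Whichever of the two instances has the larger bound satisfies (3).

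(b) Proposition 2 with $m=L/3$ gives $\|x_\star\|\le\sigma\le R$. By strong convexity, the objective gap is at least $L\sigma^2/28800$.

Put $D=4R/5$. If (9) fails, then $R/\sqrt N=\mathcal O(\sigma)$, and (4) follows. If (9) holds, then so does (11) for $C\ge C_1$. Proposition 1 gives $\|x_\star\|\le R$ and an objective gap of at least

$$\frac m2\Big(\frac{2D}5\Big)^2=\frac{2\gamma D}{25\sqrt{2N}}=\frac{8c_1}{125}\cdot\frac{L\sigma R}{\sqrt{2N}}.$$

Both instances lie in $\mathcal S_{0,L}$, and the one with the larger bound satisfies (4). ∎

*Remark 3 (Floating Point):* Suppose the query coordinates are binary floating-point numbers with $\nu\ge2$ significant bits. Theorem 1 remains true with $\delta=2^{1-\nu}$, for minimizers within distance $R\le\sqrt d/800$ of $(\frac32,\dots,\frac32)$.

To see this, move that point to the origin. No query coordinate lies in $(0,\delta)$, which is all that Proposition 2 uses. A coordinate outside $\delta\mathbb Z$ has magnitude greater than $1/2$, so a query of norm at most $\Lambda$ has at most $4\Lambda^2$ such coordinates. It is therefore within $\delta\Lambda$ of the grid. Since $\Lambda\le24R/5\le\sqrt d/160$, the query lies in $X$, which is all that Proposition 1 uses. The same reasoning applies with $\delta/j$ in place of $\delta$.

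*Remark 4 (Dimension):* For deterministic methods, Proposition 1 holds in nearly linear dimension. Take $n=3N+1$. In the auxiliary run, choose $e_k\in W$ orthogonal to $e_1,\dots,e_{k-1}$ and to all $\tilde y_i$ with $i\le\min\{k,N+1\}$. Then $E$ always holds, and (11) can be replaced by $d\ge16(3N+1)\ln(4806\,\tau)$.

## IV. Matching Methods

The method below is an accelerated method whose momentum stops growing at a chosen level, in the manner of [7].

*Proof of Theorem 2:* We begin with (b). Let $z_0=u_0$ be any point with $\|z_0-x_\star\|\le R$. Fix $w\in[1,(N+1)/2]$, and put $w_k=\min\{w,(k+1)/2\}$. For $k=1,\dots,N$, compute

$$\begin{aligned}
y_k&=\big[(1-w_k^{-1})u_{k-1}+w_k^{-1}z_{k-1}\big], & g_k&=\nabla f(y_k),\\
u_k&=y_k-\frac1Lg_k, & z_k&=z_{k-1}-\frac{w_k}{2L}g_k.
\end{aligned}\tag{15}$$

Let $r_k$ be the rounding error in $y_k$, and let $\Delta_k=f(u_k)-f(x_\star)$. Smoothness and convexity give, for every $x$,

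$$f(u_k)\le f(x)+\langle g_k,y_k-x\rangle-\frac1{2L}\|g_k\|^2.$$

Apply this at $x=u_{k-1}$ with weight $w_k^2-w_k$, and at $x=x_\star$ with weight $w_k$. Using $\langle g_k,r_k\rangle\le\|g_k\|^2/(4L)+L\sigma^2/4$, we obtain

$$\begin{aligned}
w_k^2\Delta_k-(w_k^2-w_k)\Delta_{k-1}
&\le w_k\langle g_k,z_{k-1}-x_\star\rangle-\frac{w_k^2}{4L}\|g_k\|^2+\frac{L\sigma^2w_k^2}4\\
&=L\|z_{k-1}-x_\star\|^2-L\|z_k-x_\star\|^2+\frac{L\sigma^2w_k^2}4.
\end{aligned}$$

Since $w_1=1$, the left-hand sides sum to $\sum_k\lambda_k\Delta_k$, where $\lambda_N=w_N^2$ and $\lambda_k=w_k^2-w_{k+1}^2+w_{k+1}$ for $k<N$. These weights are nonnegative because $1\le w_{k+1}\le w_k+1/2$. Moreover, $w_k\ge w(k+1)/(N+1)$, so $\sum_k\lambda_k=\sum_kw_k\ge Nw/2$.

By convexity, the output $\hat x=\sum_k\lambda_ku_k/\sum_k\lambda_k$ satisfies

$$f(\hat x)-f(x_\star)\le\frac{2LR^2}{Nw}+\frac{wL\sigma^2}4.$$

Let $w$ be the point of $[1,(N+1)/2]$ closest to $w_\ast=\sqrt8R/(\sigma\sqrt N)$. Then $1/w\le1/w_\ast+2/N$ and $w\le w_\ast+1$, which gives (5).

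For (a), let $R_i=2^{-i}R$. For each $i\ge0$ with $R_i>\epsilon$, run (15) with radius $R_i$ for

$$N_i=\big\lceil10\sqrt\kappa+1152(\kappa\sigma/R_i)^2\big\rceil$$

steps. Start the first run at the origin and each later run at the previous output. If run $i$ starts within $R_i$ of $x_\star$, then (5) and strong convexity give

$$\|\hat x-x_\star\|^2\le\frac{8\kappa R_i^2}{N_i^2}+\frac{2\sqrt2\,\kappa\sigma R_i}{\sqrt{N_i}}+\frac{\kappa\sigma^2}2.$$

Each term is at most $R_i^2/12$, so the output is within $R_{i+1}$ of $x_\star$. There are $\lceil\log_2(R/\epsilon)\rceil$ runs, and $\sum_iR_i^{-2}\le4/(3\epsilon^2)$. Summing the $N_i$ gives the stated count. ∎

## V. Conclusion

Restricting the query points to a grid changes the complexity of smooth convex minimization, even when all other quantities are exact. The accelerated rate survives at coarse accuracies. At finer accuracies every method slows to the nonsmooth rate, and below a floor no number of queries suffices. The error accumulation seen in analyses of accelerated methods is thus a property of the problem, and no choice of rounding removes it in the worst case.

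Our proof covers fixed-point and floating-point formats. We do not know whether the same bounds hold for every set of $2^{bd}$ query points fixed in advance.

## Appendix

The convergence proof for the TM method in [2] rests on an identity that leaves no slack to absorb errors. Giving up a small fraction of the rate creates enough slack to handle rounding.

Let $q=1/\kappa$ and $x_0=y_0=0$. For $k\ge1$, consider

$$\begin{aligned}
u_{k-1}&=y_{k-1}-\tfrac1L\nabla f(y_{k-1}),\\
y_k&=\Big[u_{k-1}+\tfrac{2\rho(1-\rho)}{1-q}(x_{k-1}-u_{k-1})\Big],\\
x_k&=\rho\,x_{k-1}+(1-\rho)\big(y_k-\tfrac1m\nabla f(y_k)\big).
\end{aligned}\tag{16}$$

With $\rho=1-\sqrt q$ and no rounding, this is the TM method in the form used in [22].

*Theorem 3 (Rounded TM Method):* Let $f\in\mathcal S_{m,L}$ with $\kappa\ge2$ and $\|x_\star\|\le R$. Let $\eta\in(0,1/2]$ and $\rho=1-(1-\eta)/\sqrt\kappa$. Then (16) satisfies

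$$\|x_k-x_\star\|\le\sqrt\kappa\,R\,\rho^k+\frac{\kappa^{3/4}\sigma}{3\sqrt\eta}\qquad\text{for all }k\ge0.$$

*Proof:* Let $r_k$ be the rounding error in $y_k$. We use only $\|r_k\|\le\sigma/2$, so we may translate to make $x_\star=0$.

The function $\phi=(f-f(0))/m-\frac12\|\cdot\|^2$ lies in $\mathcal S_{0,\kappa-1}$ and has minimum value $0$ at the origin. Put $p_k=\nabla\phi(y_k)$ and

$$v_k=(1-q)\Big(\phi(y_k)-\frac{\|p_k\|^2}{2(\kappa-1)}\Big)\ge0.$$

Then $u_k=(1-q)y_k-qp_k$. By [1, Th. 2.1.5], for every $y$,

$$\phi(y)\ge\phi(y_k)+\langle p_k,y-y_k\rangle+\frac{\|\nabla\phi(y)-p_k\|^2}{2(\kappa-1)}.$$

At $y=y_{k-1}$ and at $y=0$, this inequality becomes

$$v_k-v_{k-1}\le\langle p_k,u_k-u_{k-1}\rangle,\qquad v_k\le\langle p_k,u_k\rangle. \tag{17}$$

Let $\alpha=1-\rho$ and $\beta=1-q-2\rho\alpha$. We have $\beta\ge0$ and $\rho^2-\beta=q-\alpha^2>0$. From (16),

$$u_k-\beta u_{k-1}=2\rho\alpha\,x_{k-1}-qp_k+(1-q)r_k,\qquad x_k=\rho\,x_{k-1}-\alpha p_k.$$

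Combine the inequalities in (17) with weights $\beta$ and $1-\beta$, and add $\|x_k\|^2$. The terms in $\langle p_k,x_{k-1}\rangle$ cancel. Thus $V_k=\|x_k\|^2+v_k$ satisfies

$$V_k\le\rho^2V_{k-1}-(q-\alpha^2)\|p_k\|^2+(1-q)\langle p_k,r_k\rangle\le\rho^2V_{k-1}+\frac{\sigma^2}{16(q-\alpha^2)}.$$

Finally, $V_0\le\kappa R^2$, $q-\alpha^2\ge3\eta q/2$, and $1-\rho^2\ge\sqrt q/2$. Therefore

$$V_k\le\kappa R^2\rho^{2k}+\frac{\kappa^{3/2}\sigma^2}{12\eta},$$

and taking square roots completes the proof. ∎
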